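# White-Box Access Gives a Quadratic Speedup for Certified Inference in Input Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with an input convex neural network (ICNN) minimizes a nonsmooth convex function whose internal structure is known. We determine, up to logarithmic factors, how much that knowledge is worth in high dimension. For a $G$-Lipschitz network and a feasible set of diameter $R$, methods that query local geometry need $\Omega(G^2R^2/\varepsilon^2)$ queries to reach accuracy $\varepsilon$, even if they receive full subdifferentials and Hessians. We give a method that returns an $\varepsilon$-optimal decision and a dual certificate after an expected $\widetilde O(GR/\varepsilon)$ forward and backward passes. Here $G$ is the true Lipschitz constant, which the method need not know. Depth and width enter only through logarithms, and the dimension and weight norms do not enter. We prove a matching $\Omega(GR/\varepsilon)$ lower bound for randomized methods that access the weights by matrix–vector products. The rate extends, with a factor linear in depth, to convex circuits built from maxima, norms, softplus and log-sum-exp units.

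## 1 Introduction

ICNNs (Amos et al., 2017) and their second-order cone extension, SOC-ICNNs (Liu et al., 2026a), represent learned convex objectives. Once the parameters and context are fixed, a decision is computed by solving

$$
\min_{x\in\mathcal X}F(x),\qquad F=f+\Phi, \tag{1}
$$

where $f$ is the nonsmooth part of the network and $\Phi$ collects the smooth terms. Liu et al. (2026b) recover the full subdifferential of an SOC-ICNN from its dual multipliers and use it for dual-certified inference (DCI). They prove global convergence with an exact proximal safeguard, and quadratic convergence near nondegenerate smooth minimizers. These results do not bound the total cost of obtaining a certificate.

Local geometry alone cannot improve the classical worst-case cost. Consider $F(x)=\max_{i\le K}(u_i^\top x-i\gamma)$ with unknown orthonormal vectors $u_i$ and small $\gamma>0$. This is an ICNN of width one. A query typically exposes just one new vector $u_i$, even if it returns the entire function near the query point. The error therefore decays no faster than that of the subgradient method.

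Smoothing and primal–dual methods use structure to obtain $O(1/\varepsilon)$ iterations (Nesterov, 2005; Nemirovski, 2004; Chambolle and Pock, 2011). Their constants involve weight norms and the size of the multiplier set. Those quantities can grow without bound while the represented function stays fixed. This leaves the question: *does white-box access beat the black-box rate for every ICNN, when both are measured by the same Lipschitz constant?*

We show that it does. Our method replaces each ReLU by a softplus with its own temperature and learns the temperatures during optimization. The difficulty is that different iterations encounter kinks in different layers. We handle this by sharing temperature along a random path through the network, using two additional passes.

We make three contributions.

(1) We prove that neuron-wise temperatures smooth any SOC-ICNN as well as the Moreau envelope does, up to logarithmic factors, and that they can be learned online (Theorem 4 and Corollary 5).

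(2) We obtain certified inference in $\widetilde O(GR/\varepsilon)$ passes at arbitrary depth (Theorem 7). A deterministic variant covers general convex circuits (Theorem 8). For ReLU and maxout networks it needs only the Lipschitz constant near $\mathcal X$ (Theorem 9).

(3) We show that this rate is optimal up to logarithmic factors, and that local queries need quadratically more steps (Theorems 10 and 11).

## 2 Problem Statement

**Network model.** The network has $N$ units in $L$ layers. Each unit is a ReLU unit or a norm unit:

$$
z_i=\max\{0,a_i\},\quad a_i=w_i^\top x+b_i+(Uz)_i,
\qquad\text{or}\qquad z_i=\|A_ix+d_i\|.
$$

Norms are Euclidean. The matrix $U$ is nonnegative, and $U_{ij}>0$ only if $i$ is a ReLU unit and $j$ lies in an earlier layer. We set $f=c^\top z$ with $c\ge0$.

Quadratic modules, the affine output term and any application term are included in $\Phi$. We assume that $\Phi$ is convex with a $\beta$-Lipschitz gradient. This model contains every SOC-ICNN.

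**Problem setting and cost.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter at most $R$. We can project onto it and minimize linear functions over it. Let $G>0$ be the Lipschitz constant of $f$ on $\mathbb R^d$, and write

$$
\Lambda=2+\ln L,\qquad \Gamma=1+\ln N .
$$

Products, quotients, maxima and inequalities between vectors indexed by units are coordinatewise.

**Definition 1 (Passes and certificates).** A *pass* visits the layers in forward or backward order. It multiplies each weight block, or its transpose, by one vector and performs local computations at the units. An *$\varepsilon$-certificate* for $x\in\mathcal X$ is an affine function $\ell\le F$ with $F(x)-\min_{\mathcal X}\ell\le\varepsilon$.

Evaluation and backpropagation each cost one pass. Each iteration below also uses one gradient of $\Phi$ and one projection.

## 3 Adaptive Smoothing of ICNNs

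### 3.1 Widths and mass

Let $z^\infty(h)=\lim_{t\to\infty}z(th)/t$, which is the network with all offsets removed. The *width* of unit $i$ in direction $h$ is

$$
n_i(h)=z_i^\infty(h)+z_i^\infty(-h).
$$

Two passes compute all widths. Call a vector $\varphi\ge0$ *superharmonic* if $\varphi\ge U\varphi$.

**Lemma 2 (Widths).** Each $n_i$ is a seminorm. For every $h$, the vector $n(h)$ is superharmonic and $c^\top n(h)\le2G\|h\|$.

For $\rho\ge0$, one forward pass computes

$$
(\mathsf{Fwd}\,\rho)_i=\max\{\rho_i,(U\,\mathsf{Fwd}\,\rho)_i\},
\qquad m(\rho)=c^\top\mathsf{Fwd}\,\rho .
$$

The vector $\mathsf{Fwd}\,\rho$ is the least superharmonic majorant of $\rho$. Hence the *mass* $m$ is monotone, positively homogeneous and subadditive.

### 3.2 The soft network and its multipliers

For temperatures $\mu\ge0$, define $f_\mu$ by replacing the two types of unit with

$$
\mu_i\ln(1+e^{a_i/\mu_i})
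\qquad\text{and}\qquad
\sqrt{\|A_ix+d_i\|^2+\mu_i^2}.
$$

A zero temperature gives the original unit, so $f_0=f$.

Evaluate this network at $y$ with $\mu>0$. For a ReLU unit, define the gate $p_i=(1+e^{-a_i/\mu_i})^{-1}$. For a norm unit, put $p_i=0$ and $q_i=(A_iy+d_i)/\sqrt{\|A_iy+d_i\|^2+\mu_i^2}$. Backpropagation computes $\lambda=c+U^\top(p\lambda)$. Define

$$
\Psi(x)=\sum_{i\ \mathrm{ReLU}}\lambda_ip_i(w_i^\top x+b_i)+\sum_{i\ \mathrm{norm}}\lambda_iq_i^\top(A_ix+d_i).
$$

For an SOC-ICNN, the multipliers $\lambda_ip_i$ and $\lambda_iq_i$ are feasible for the structured dual of Liu et al. (2026b).

Let $\eta_i=\lambda_iH(p_i)$ for a ReLU unit, where $H$ is binary entropy. Let $\eta_i=\lambda_i\sqrt{1-\|q_i\|^2}$ for a norm unit.

**Proposition 3 (Soft geometry).** Let $\Psi$ and $\eta$ be computed at $(y,\mu)$.

(a) For all $x$ and all $\mu'\ge0$, we have $\Psi(x)+\eta^\top\mu'\le f_{\mu'}(x)$, with equality at $(y,\mu)$. In particular, $\Psi\le f$.

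(b) For $\rho\ge0$, we have $\eta^\top\rho\le\Lambda m(\rho)$. For $0\le\mu'\le\mu$, we have $0\le f_\mu-f_{\mu'}\le\Lambda m(\mu-\mu')$.

(c) For every $h$, we have $h^\top\nabla^2f_\mu(y)h\le m(n(h)^2/\mu)$ and

$$
f_\mu(y+h)\le\Psi(y+h)+\eta^\top\mu+3\Lambda\,m\big(\min\{n(h),\,n(h)^2/\mu\}\big).
$$

### 3.3 Learning the temperatures

By Proposition 3, we want temperatures of small mass that make the linearization errors small. We first compute

$$
\pi=c+U^\top\pi,\qquad \omega=\frac1{N\pi}+U\omega .
$$

Units with $\pi_i=0$ do not affect $f$ and are deleted beforehand. Write $\bar\rho=\rho/\omega$ for any vector $\rho$. Define $\mathsf{Bwd}\,\rho=\omega\bar b$ by the backward recursion

$$
\bar b_i=\max\Big\{\bar\rho_i,\ \frac1{\pi_i}\sum_jU_{ji}\pi_j\bar b_j\Big\}.
$$

Fix a horizon $K$ and put $J=1+\lceil\log_4K\rceil$. Let $\xi_1,\dots,\xi_K$ be independent, with $\Pr(\xi_k=2^j)=4^{-j}$ for $1\le j\le J$ and $\xi_k=0$ otherwise. Then $\mathbb E\xi_k^2=J$.

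Starting from $\theta^0>0$, we process a direction $h_k$ by

$$
\begin{aligned}
\sigma_i^k&=\xi_kn_i(h_k)\,\mathbf 1\{\xi_kn_i(h_k)>2\theta_i^{k-1}\},\\
\theta^k&=\theta^{k-1}+4\,\mathsf{Fwd}\,\sigma^k+4\,\mathsf{Bwd}\,\sigma^k .
\end{aligned}\tag{2}
$$

A unit whose temperature is too low thus raises it, along with the temperatures of the units above and below it.

**Theorem 4 (Online smoothing).** Suppose that $h_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. Put

$$
e^k=\min\{n(h_k),\,n(h_k)^2/\theta^{k-1}\},\qquad
W^2=\mathbb E\sum_{k=1}^K\|h_k\|^2 .
$$

Then

$$
\mathbb E\sum_km(\theta^k-\theta^{k-1})\le64\Gamma^2\sqrt J\,GW,
\qquad
\mathbb E\sum_km(e^k)\le m(\theta^0)+96\Gamma^2\sqrt J\,GW .
$$

Without smoothing, the linearization errors can add up to order $G\sum_k\|h_k\|$. Theorem 4 replaces this sum by a root sum of squares, which is the source of the speedup. It also gives a static result.

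**Corollary 5 (Smoothing with unchanged weights).** For every $\varepsilon>0$ there are temperatures $\mu>0$ such that, on all of $\mathbb R^d$,

$$
0\le f_\mu-f\le\varepsilon,\qquad \nabla^2f_\mu\preceq O(\Lambda\Gamma^5G^2/\varepsilon)\,I .
$$

Curvature of order $G^2/\varepsilon$ is necessary already for $f(x)=G|x|$.

## 4 Accelerated Dual-Certified Inference

### 4.1 Iteration and certificate

Let $T_k=k(k+1)/2$. The outer iteration is an accelerated projected gradient scheme (Auslender and Teboulle, 2006). A *response rule* supplies its affine minorants of $f$.

**Algorithm 1.** Given $K$, $\varepsilon$ and $x_0=v_0\in\mathcal X$, set $\gamma=16R^2/(\varepsilon K^2)$. For $k=1,\dots,K$:

1. Set $y_k=(T_{k-1}x_{k-1}+kv_{k-1})/T_k$.
2. Obtain an affine function $\Psi_k\le f$ from the response rule.
3. Set $\ell_k(x)=\Psi_k(x)+\Phi(y_k)+\nabla\Phi(y_k)^\top(x-y_k)$.
4. Set $v_k=\Pi_{\mathcal X}(v_{k-1}-\gamma k\nabla\ell_k)$ and $x_k=(T_{k-1}x_{k-1}+kv_k)/T_k$.
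5. Update the response rule using $v_k$ and $h_k=k(v_k-v_{k-1})$.

Return $x_K$, the minorant $\ell=\sum_kk\ell_k/T_K$, and $\mathrm{Gap}=F(x_K)-\min_{\mathcal X}\ell$.

**Proposition 6 (Certified gap).** Suppose that the response rule satisfies

$$
\mathbb E\Big[T_Kf(x_K)-\sum_kk\Psi_k(v_k)\Big]\le\frac{\varepsilon K^2}{32}+BG\Big(\mathbb E\sum_k\|h_k\|^2\Big)^{1/2}. \tag{3}
$$

If $K\ge16BGR/\varepsilon$ and $K\ge8R\sqrt{\beta/\varepsilon}$, then $\mathbb E\,\mathrm{Gap}\le\varepsilon/4$.

We run Algorithm 1 with $K=1,2,4,\dots$ until $\mathrm{Gap}\le\varepsilon$. This procedure uses neither $G$ nor $\beta$.

### 4.2 Convergence at arbitrary depth

The *temperature rule* starts from $\theta^0=\varepsilon K^2\omega/(128\Lambda)$. It computes $\Psi_k$ from the soft network at $(y_k,\theta^{k-1}/T_k)$ and updates by (2). Each iteration takes $O(1)$ passes.

**Theorem 7 (Quadratic white-box speedup).** For every network in Section 2, the temperature rule returns a point with an $\varepsilon$-certificate after an expected

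$$
O\Big(1+X\sqrt{\ln(2+X)}+R\sqrt{\beta/\varepsilon}\Big)
\tag{4}
$$

passes, where $X=\Lambda\Gamma^2\,GR/\varepsilon$.

The certificate is valid for every outcome of the random choices.

### 4.3 General convex circuits

A *convex circuit* of depth $L$ has output $f=c^\top z$, with $c\ge0$, and units

$$
z_i=\max_{p\in Q_i}\{p^\top a_i-\psi_i(p)\},\qquad a_i=W_ix+b_i+U_iz .
$$

Here $Q_i$ is compact and convex, and $\psi_i$ is convex and continuous. The matrix $U_i$ reads only earlier layers and satisfies $p^\top U_i\ge0$ for all $p\in Q_i$.

Let $\|\cdot\|_i$ be the norm on the span of $Q_i-Q_i$ whose unit ball is $Q_i-Q_i$. Its dual seminorm is $|a|_i=\max_{p,p'\in Q_i}(p-p')^\top a$. For $\Omega\ge1$, call the circuit *$\Omega$-regular* if each unit has a continuous function $D_i:Q_i\to[0,\Omega]$ that is $1$-strongly convex for $\|\cdot\|_i$.

Quadratic functions $D_i$ give $\Omega=1$ for ReLU, softplus, binary maxima and Euclidean norms. Entropies give $\Omega=O(\log r)$ for the maximum or log-sum-exp of $r$ entries, and for the largest eigenvalue of a symmetric $r\times r$ matrix.

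A choice of gates $p_i\in Q_i$ defines *gated* affine functions

$$
\hat a_i=W_ix+b_i+U_i\hat z,\qquad \hat z_i=p_i^\top\hat a_i-\psi_i(p_i).
$$

Induction gives $\hat z\le z$. The *gate rule* starts from $S_{i,0}=0$ and $r_{i,0}=0$. In iteration $k$ it chooses, layer by layer,

$$
p_{i,k}\in\arg\max_{p\in Q_i}\Big\{p^\top\big(S_{i,k-1}+k\hat a_{i,k}(v_{k-1})\big)-T_k\psi_i(p)-\frac{r_{i,k-1}}{\sqrt\Omega}D_i(p)\Big\}, \tag{5}
$$

and returns $\Psi_k=c^\top\hat z_k$. We count (5) as a local computation at unit $i$. After receiving $v_k$, the rule sets

$$
\begin{gathered}
S_{i,k}=S_{i,k-1}+k\hat a_{i,k}(v_k),\qquad
t_{i,k}=k\,|\hat a_{i,k}(v_k)-\hat a_{i,k}(v_{k-1})|_i,\\
r_{i,k}^2=r_{i,k-1}^2+t_{i,k}^2 .
\end{gathered}
$$

**Theorem 8 (Convex circuits).** For every $G$-Lipschitz, $\Omega$-regular circuit, the gate rule deterministically returns a point with an $\varepsilon$-certificate within (4) passes, where now $X=L\sqrt\Omega\,GR/\varepsilon$.

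This bound does not depend on the number of units.

### 4.4 Lipschitz constants near the feasible set

The global constant can be pessimistic. The function $\sum_{i\le d}\max\{0,x_i-\frac12\}$ has $G=\sqrt d$, but it is $6$-Lipschitz on the ball of radius $3$. At a polynomial cost in depth, only the smaller constant matters.

**Theorem 9 (Local Lipschitz constant).** Let $\Phi=0$, and let every unit of the circuit be a maximum of two preactivations. Suppose that $f$ is $G_{\rm loc}$-Lipschitz within distance $R$ of $\mathcal X$. Given $G_{\rm loc}$, a deterministic method returns a point with an $\varepsilon$-certificate in

$$
O\big(L^3X\ln^{5/2}(2+LX)\big)
$$

passes, where $X=G_{\rm loc}R/\varepsilon\ge1$.

## 5 Lower Bounds

Both results allow randomized algorithms. The hard instance is random, and its dimension is sufficiently large in terms of $K$. Rescaling gives any prescribed $G$ and $R$.

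### 5.1 Is Exact Local Geometry Enough?

A *local query* at $x\in\mathcal X$ returns information that depends only on $F$ in an arbitrarily small neighborhood of $x$. Values, full subdifferentials and Hessians are examples.

**Theorem 10 (Local queries).** There is a distribution on width-one ReLU ICNNs of depth $K$, with $G=1$, $R=2$ and $\beta=0$, on which every algorithm making fewer than $K$ local queries has error at least $GR/(4\sqrt K)$ with probability at least $3/4$.

This is Nemirovski's classical construction written as an ICNN. Theorem 7 reaches the same accuracy on these networks in $\widetilde O(\sqrt K)$ passes.

### 5.2 Can Fewer Passes Suffice?

**Theorem 11 (Passes).** There is a distribution on networks $F(x)=\|Ax-b\|$ over a ball of diameter $R$ with the following property. For every algorithm using fewer than $K$ products with $A$ or $A^\top$, with probability at least $3/4$ the network is $G$-Lipschitz with $G=3$ and the error is at least $GR/(36K)$.

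Thus the dimension-independent pass complexity of nonsmooth SOC-ICNN inference is $GR/\varepsilon$, up to logarithmic factors.

## 6 Conclusion and Discussion

White-box access reduces the worst-case cost of ICNN inference from order $(GR/\varepsilon)^2$ to nearly $GR/\varepsilon$, and it supplies a dual certificate at the same cost.

The results are theoretical, and we have not optimized constants or logarithms. They concern high dimension: when $d$ is small, cutting-plane methods need only $O(d\log(GR/\varepsilon))$ queries. Theorem 10 uses a deep network and does not cover exact proximal steps, which are not local queries.

It remains open whether Theorems 8 and 9 hold with polylogarithmic dependence on depth.

## A Related Work

**ICNN inference and geometry.** Amos et al. (2017) describe inference by linear programming, gradient methods and bundle methods. Liu et al. (2026b) use the multipliers that are optimal at the current input. We use softened multipliers from the same dual set, which also carry information about inactive pieces. The slope sets in Appendix B.1 are the Newton polytopes used by Hertrich and Loho (2024) and Bakaev et al. (2025), extended to norm units.

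**Smoothing and factorization.** Nesterov (2005) introduced smoothing as a way around black-box lower bounds, and Beck and Teboulle (2012) give a calculus for it. Recursive entropy smoothing appears in sequential games (Hoda et al., 2010) and dynamic programming (Mensch and Blondel, 2018). These bounds use parameters of the representation. Randomized smoothing uses the true Lipschitz constant, but its iteration count carries a factor $d^{1/4}$ and it requires many samples (Duchi et al., 2012).

For one hidden layer, the little Grothendieck theorem (see Pisier, 2012) gives a rescaling of the neurons under which Nesterov's constant is $O(G)$. We know of no earlier bound of this kind for deep networks. Our use of random signs and heavy-tailed multipliers comes from Maurey–Nikishin factorization theory (Pisier, 1986). Lemma 13 uses the classical first-entrance and last-exit decompositions of a Markov chain.

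**Online learning and lower bounds.** The gate rule combines three known tools: local regret decomposition (Zinkevich et al., 2007; Farina et al., 2019), optimistic prediction (Rakhlin and Sridharan, 2013), and adaptive step sizes (Duchi et al., 2011). The new step bounds the combined regret by the Lipschitz constant of the output.

Theorem 10 follows Nemirovski (1994), as presented by Bubeck et al. (2019). Deterministic versions of Theorem 11 are due to Nemirovski (1992) and Ouyang and Xu (2021). To cover randomized methods, we use Gaussian conditioning as in Simchowitz et al. (2018).

## B Proofs for Adaptive Smoothing

### B.1 Widths and soft geometry

*Proof of Lemma 2.* By induction, $z_i^\infty$ is the support function of a compact convex *slope set* $P_i$. For ReLU and norm units, respectively,

$$
P_i=\operatorname{conv}\Big(\{0\}\cup\Big(w_i+\sum_jU_{ij}P_j\Big)\Big),
\qquad
P_i=\{A_i^\top q:\|q\|\le1\}.
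$$

Thus $n_i(h)=\max_{g,g'\in P_i}(g-g')^\top h$ is a seminorm. Widths add under Minkowski sums and increase under inclusion, so $n(h)\ge Un(h)$. Finally, $c^\top z^\infty(\pm h)=\lim_{t\to\infty} f(\pm th)/t\le G\|h\|$. ∎

*Proof of Proposition 3.* (a) For $p\in[0,1]$, $\|q\|\le1$ and a scalar $\mu\ge0$,

$$
\mu\ln(1+e^{a/\mu})\ge pa+\mu H(p),\qquad
\sqrt{\|u\|^2+\mu^2}\ge q^\top u+\mu\sqrt{1-\|q\|^2}.
$$

Equality holds for the choices in Section 3.2. Substitute these bounds layer by layer, which is valid because $U,c,p\ge0$. The resulting affine network has output $\Psi(x)+\eta^\top\mu'$.

(b) Take any gates $p\in[0,1]^N$, their backpropagated vector $\lambda$, and $\varphi=\mathsf{Fwd}\,\rho$. Then

$$
\lambda^\top\varphi=c^\top\varphi+(p\lambda)^\top U\varphi\le m(\rho)+(p\lambda)^\top\varphi .
$$

Since $\rho\le\varphi$, it follows that

$$
\sum_i\lambda_i(1-p_i)\rho_i\le m(\rho). \tag{6}
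$$

Setting the gates of one layer to zero does not change $\lambda$ on that layer. So (6) bounds the sum of $\lambda_i\rho_i$ over each layer by $m(\rho)$, and $\lambda^\top\rho\le Lm(\rho)$.

The first inequality in (a), with $\mu=1$, $a=-\ln L$ and gate $1-p$, gives $H(p)\le(1-p)\ln L+1/L$. Hence both types of unit satisfy

$$
\eta_i\le(1+\ln L)\lambda_i(1-p_i)+\lambda_i/L .
$$

Summing against $\rho$ gives $\eta^\top\rho\le\Lambda m(\rho)$. The soft network is nondecreasing in $\mu$, and (a) gives $f_\mu(y)-f_{\mu'}(y)\le\eta^\top(\mu-\mu')$. As $y$ is arbitrary, (b) follows.

(c) By induction, the gradient of each soft unit lies in $P_i$. For a ReLU unit, $\nabla a_i$ and $0$ also lie in $P_i$, so $|\nabla a_i^\top h|\le n_i(h)$. For a norm unit, $\|A_ih\|\le n_i(h)$. The chain rule and (6) give

$$
h^\top\nabla^2f_\mu h
\le\sum_{i\ \mathrm{ReLU}}\lambda_ip_i(1-p_i)\frac{(\nabla a_i^\top h)^2}{\mu_i}
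+\sum_{i\ \mathrm{norm}}\lambda_i\frac{\|A_ih\|^2}{\mu_i}
\le m\big(n(h)^2/\mu\big).
$$

Now put $\tilde\mu=\max\{\mu,n(h)\}$ and $e=n(h)^2/\tilde\mu=\min\{n(h),n(h)^2/\mu\}$. Then $\tilde\mu-\mu\le e$. Applying (a), then (b), then the Hessian bound for $\tilde\mu$, we get

$$
\begin{aligned}
f_\mu(y+h)-\Psi(y+h)-\eta^\top\mu
&\le f_\mu(y+h)+f_\mu(y-h)-2f_\mu(y)\\
&\le f_{\tilde\mu}(y+h)+f_{\tilde\mu}(y-h)-2f_{\tilde\mu}(y)+2\Lambda m(e)\\
&\le(1+2\Lambda)m(e)\le3\Lambda m(e).\qquad∎
\end{aligned}
$$

### B.2 A random path through the network

We have $c^\top\omega=\pi^\top(I-U)\omega=1$. Start a path at unit $i$ with probability $c_i\omega_i$. From $i$, move to $j$ with probability $U_{ij}\omega_j/\omega_i$, and otherwise stop. The path $(i_1,\dots,i_r)$ has probability

$$
\frac{c_{i_1}U_{i_1i_2}\cdots U_{i_{r-1}i_r}}{N\pi_{i_r}} .
$$

This product form has three consequences.

- Given that the path visits $i$, its parts before and after $i$ are independent.
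- Its last unit is uniformly distributed, so every unit is visited with probability at least $1/N$.
- The reversed path is a Markov chain that moves from $i$ to $j$ with probability $U_{ji}\pi_j/\pi_i$.

For $\rho\ge0$, define $\mathcal P(\rho)=\mathbb E\max_{i\in\text{path}}\bar\rho_i$, where the expectation is over the path only.

**Lemma 12 (Envelopes).** Condition on the path visiting $i$, and let $t>0$. The probability that $\bar\rho$ exceeds $t$ at or after $i$ is at most $(\mathsf{Fwd}\,\rho)_i/(\omega_it)$. The probability that it does so at or before $i$ is at most $(\mathsf{Bwd}\,\rho)_i/(\omega_it)$. Moreover,

$$
m(\rho)\le\mathcal P(\rho)\le\Gamma m(\rho),\qquad
m(\mathsf{Bwd}\,\rho)\le\Gamma\mathcal P(\rho).
$$

*Proof.* Assign the value zero after a path ends. Then $\mathsf{Fwd}\,\rho/\omega$ is a nonnegative supermartingale along the path, and $\mathsf{Bwd}\,\rho/\omega$ is one along the reversed path. Both dominate $\bar\rho$. Doob's maximal inequality gives the two probability bounds.

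By induction, $(\mathsf{Fwd}\,\rho)_i/\omega_i$ is at most the conditional mean of the maximum of $\bar\rho$ at or after $i$. The same holds for $\mathsf{Bwd}$ with "before" in place of "after". Hence both supermartingales have initial mean at most $\mathcal P(\rho)$. The initial mean of the first is $m(\rho)$, so $m(\rho)\le\mathcal P(\rho)$.

Let $Z$ be the maximum of either supermartingale, and let $M$ be its initial mean. Then $\Pr(Z\ge t)\le M/t$. The largest possible value of $Z$ has probability at least $1/N$, so $Z\le NM$. Therefore

$$
\mathbb EZ\le M+\int_M^{NM}\frac Mt\,dt=\Gamma M .
$$

This gives $\mathcal P(\rho)\le\Gamma m(\rho)$ and $m(\mathsf{Bwd}\,\rho)\le\mathcal P(\mathsf{Bwd}\,\rho)\le\Gamma\mathcal P(\rho)$. ∎

The next lemma shows that each update in (2) is paid for by an increase in the path maximum. This is why the bound does not grow linearly with depth.

**Lemma 13 (Progress of an update).** Put $\rho^0=0$ and $\rho^k=\max\{\rho^{k-1},\sigma^k\}$. For every outcome of (2),

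$$
\mathcal P(\sigma^k)\le4\big(\mathcal P(\rho^k)-\mathcal P(\rho^{k-1})\big).
$$

*Proof.* For $t>0$, let

$$
O_t=\{i:\bar\rho^{k-1}_i>t\},\qquad
C_t=\{i:\bar\theta^{k-1}_i\le t<\bar\sigma^k_i\}.
$$

By (2), $\theta^{k-1}\ge4\sum_{l<k}\mathsf{Fwd}\,\sigma^l$. Condition on a visit to some $i\in C_t$. Lemma 12 and a union bound over $l$ show that the path meets $O_t$ at or after $i$ with probability at most $\bar\theta_i^{k-1}/(4t)\le1/4$. Using $\mathsf{Bwd}$, the same bound holds for meeting $O_t$ at or before $i$.

A path that meets both sets must meet $O_t$ at or after its first visit to $C_t$, or at or before its last visit to $C_t$. The event that $i$ is the first visit depends only on the part up to $i$. The event that $i$ is the last visit depends only on the part from $i$ onward. By conditional independence, each of the two cases has probability at most $\frac14\Pr(\text{meet }C_t)$. Thus

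$$
\Pr(\text{meet }C_t\text{ and avoid }O_t)\ge\tfrac12\Pr(\text{meet }C_t).
$$

On the event on the left, the path maxima satisfy $\max\bar\rho^{k-1}\le t<\max\bar\rho^k$. Integrating over $t$ gives

$$
\mathcal P(\rho^k)-\mathcal P(\rho^{k-1})
\ge\frac12\int_0^\infty\Pr(\text{meet }C_t)\,dt
\ge\frac12\,\mathbb E\max_{i\in\text{path}}(\bar\sigma_i^k-\bar\theta_i^{k-1})_+ .
$$

Every nonzero $\sigma_i^k$ exceeds $2\theta_i^{k-1}$, so the last expression is at least $\mathcal P(\sigma^k)/4$. ∎

### B.3 Online and static smoothing

*Proof of Theorem 4.* Fix an outcome of the process. With independent uniform signs $\chi_k$, define

$$
\varphi=\mathbb E_\chi\,n\Big(\sum_k\chi_k\xi_kh_k\Big).
$$

Each $n_i$ is a seminorm, so Jensen's inequality gives $\varphi\ge\xi_kn(h_k)$ for every $k$. Hence $\varphi\ge\rho^K$. By Lemma 2, $\varphi$ is superharmonic and

$$
m(\rho^K)\le c^\top\varphi\le2G\Big(\sum_k\xi_k^2\|h_k\|^2\Big)^{1/2}.
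$$

Since $\xi_k$ is independent of $h_k$, we get $\mathbb E\,m(\rho^K)\le2\sqrt J\,GW$. Lemmas 13 and 12 now give

$$
\mathbb E\sum_k\mathcal P(\sigma^k)\le4\,\mathbb E\,\mathcal P(\rho^K)\le8\Gamma\sqrt J\,GW. \tag{7}
$$

Lemma 12 also gives $m(\theta^k-\theta^{k-1})\le8\Gamma\mathcal P(\sigma^k)$. This proves the first bound.

For the second bound, we claim that

$$
e^k\le4\,\mathbb E_{\xi_k}\sigma^k+\theta^{k-1}/K. \tag{8}
$$

Fix a unit and write $n=n_i(h_k)$ and $\theta=\theta_i^{k-1}$. There are three cases.

- If $n>\theta$, the outcome $\xi_k=2$ contributes $n/2$ to $\mathbb E\sigma_i^k$.
- If $2^{1-J}\theta<n\le\theta$, take the least $j$ with $2^jn>2\theta$. Then $j\le J$ and $2^jn\le4\theta$. This outcome contributes $2^{-j}n\ge n^2/(4\theta)$.
- If $n\le2^{1-J}\theta$, then $n^2/\theta\le4^{1-J}\theta\le\theta/K$.

This proves (8). Apply $m$, use its convexity and monotonicity, and sum over $k$:

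$$
\mathbb E\sum_km(e^k)\le4\,\mathbb E\sum_km(\sigma^k)+\mathbb E\,m(\theta^K).
$$

By (7), the first term is at most $32\Gamma\sqrt J\,GW$. By the first bound, the second is at most $m(\theta^0)+64\Gamma^2\sqrt J\,GW$. ∎

*Proof of Corollary 5.* Define $\kappa(\theta)=\max_{\|h\|=1}m(n(h)^2/\theta)$, which is nonincreasing in $\theta$. Run (2) with $K=4N^2$ and $\theta^0=G\omega$. Let $h_k$ be $K^{-1/2}$ times a maximizer for $\kappa(\theta^{k-1})$. Then $W=1$ and $m(\theta^0)=G$.

The proof of Lemma 12 shows that $\bar\rho_i\le Nm(\rho)$ for every $\rho\ge0$. Hence $n(h_k)\le2NGK^{-1/2}\omega=\theta^0$, and

$$
m(e^k)=\kappa(\theta^{k-1})/K\ge\kappa(\theta^K)/K.
$$

By Theorem 4, some outcome satisfies $\kappa(\theta^K)+m(\theta^K)\le162\Gamma^2\sqrt J\,G$.

Set $\mu=\varepsilon\theta^K/(\Lambda m(\theta^K))$. Proposition 3 bounds the approximation error by $\varepsilon$ and the curvature by $\Lambda\,\kappa(\theta^K)m(\theta^K)/\varepsilon$. Since $J=O(\Gamma)$, the claim follows. ∎

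## C Proofs for Accelerated Dual-Certified Inference

### C.1 The outer iteration

*Proof of Proposition 6.* Let $\phi_k$ be the tangent of $\Phi$ at $y_k$. Since $x_k-y_k=h_k/T_k$, smoothness and convexity give

$$
\begin{aligned}
T_k\Phi(x_k)&\le T_k\phi_k(x_k)+\frac{\beta\|h_k\|^2}{2T_k}\\
&\le T_{k-1}\Phi(x_{k-1})+k\phi_k(v_k)+\beta\|v_k-v_{k-1}\|^2 .
\end{aligned}
$$

For every $u\in\mathcal X$, the projection step gives

$$
k\big(\ell_k(v_k)-\ell_k(u)\big)\le\frac{\|u-v_{k-1}\|^2-\|u-v_k\|^2-\|v_k-v_{k-1}\|^2}{2\gamma}.
$$

Sum both inequalities over $k$, and let $u$ minimize $\ell$. Take expectations and add (3). With $V^2=\mathbb E\sum_k\|v_k-v_{k-1}\|^2$, we obtain

$$
T_K\,\mathbb E\,\mathrm{Gap}\le\frac{\varepsilon K^2}{32}+\frac{R^2}{2\gamma}+BGKV-\Big(\frac1{2\gamma}-\beta\Big)V^2 .
$$

The hypothesis on $K$ gives $\beta\le1/(4\gamma)$. So the last two terms sum to at most $\gamma B^2G^2K^2$. Using $T_K\ge K^2/2$,

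$$
\mathbb E\,\mathrm{Gap}\le\frac\varepsilon{16}+\frac\varepsilon{16}+\frac{32B^2G^2R^2}{\varepsilon K^2}\le\frac\varepsilon4 .\qquad∎
$$

### C.2 The temperature rule

*Proof of Theorem 7.* Put $Z_0=\Lambda m(\theta^0)$ and $Z_k=T_kf_{\theta^k/T_k}(x_k)$. Let $\eta_k$ be the vector computed with $\Psi_k$. Apply Proposition 3(b), and then Proposition 3(c) with displacement $h_k/T_k$. By homogeneity of $m$ and $n$,

$$
Z_k\le T_k\Psi_k(x_k)+\eta_k^\top\theta^{k-1}+3\Lambda m(e^k)+\Lambda m(\theta^k-\theta^{k-1}).
$$

Since $\Psi_k$ is affine, $T_k\Psi_k(x_k)=T_{k-1}\Psi_k(x_{k-1})+k\Psi_k(v_k)$. Moreover,

$$
T_{k-1}\Psi_k(x_{k-1})+\eta_k^\top\theta^{k-1}\le Z_{k-1}.
$$

This follows from Proposition 3(a) for $k\ge2$, and from Proposition 3(b) for $k=1$. Telescope, use $T_Kf(x_K)\le Z_K$, and apply Theorem 4:

$$
\mathbb E\Big[T_Kf(x_K)-\sum_kk\Psi_k(v_k)\Big]\le4\Lambda m(\theta^0)+352\Lambda\Gamma^2\sqrt J\,GW .
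$$

As $m(\omega)=1$, this is (3) with $B=352\Lambda\Gamma^2\sqrt J$.

There is therefore a power of two $K_0$, of the order (4), such that Proposition 6 applies to every run with $K\ge K_0$. Since $\mathrm{Gap}\ge0$, each such run fails with probability at most $1/4$. With fresh randomness in each run, the expected total number of iterations is at most $K_0+\sum_{j\ge0}4^{-j}2^jK_0=3K_0$. ∎

### C.3 The gate rule

*Proof of Theorem 8.* **Widths.** Define $z^\infty$ and $n$ as before. We have $z_i^\infty(h)=\max_{p\in Q_i}p^\top(W_ih+U_iz^\infty(h))$. This is the support function of

$$
P_i=\operatorname{conv}\bigcup_{p\in Q_i}\Big(W_i^\top p+\sum_j(U_i^\top p)_jP_j\Big).
$$

Call $\varphi\ge0$ superharmonic if $\varphi_i\ge p^\top U_i\varphi$ for all $i$ and all $p\in Q_i$. Lemma 2 holds with the same proof.

For any gates and any $p\in Q_i$, the slope of $p^\top\hat a_i$ lies in $P_i$. Therefore $t_{i,k}\le n_i(h_k)$.

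**Regret of one unit.** Omit the index $i$, and put

$$
M_k=\max_{p\in Q}\{p^\top S_k-T_k\psi(p)-r_kD(p)/\sqrt\Omega\},\qquad M_0=0 .
$$

Replacing $r_k$ by $r_{k-1}$ can only increase this maximum. The resulting objective differs from (5) by a linear term with dual seminorm $t_k$.

The objective (5) is $(r_{k-1}/\sqrt\Omega)$-strongly concave and is maximized at $p_k$. Also, $\|p-p_k\|_i\le1$ on $Q$. So the new maximum exceeds the new value at $p_k$ by at most $\min\{t_k,\sqrt\Omega\,t_k^2/(2r_{k-1})\}$. That value is at most $M_{k-1}+k\hat z_k(v_k)$. Since $r_k\le\sqrt2\max\{t_k,r_{k-1}\}$,

$$
M_k\le M_{k-1}+k\hat z_k(v_k)+\sqrt{2\Omega}\,t_k^2/r_k ,
$$

where the last term is zero if $t_k=0$. Use $\sum_kt_k^2/r_k\le2r_K$ and $D\le\Omega$. For every $p\in Q$,

$$
p^\top S_K-T_K\psi(p)\le\sum_kk\hat z_k(v_k)+4\sqrt\Omega\,r_K. \tag{9}
$$

**Propagation.** Put $E_i=T_Kz_i(x_K)-\sum_kk\hat z_{i,k}(v_k)$. Since $x_K=\sum_kkv_k/T_K$, we have $T_Ka_i(x_K)=S_{i,K}+U_iE$. Apply (9) with a gate $p_i^*$ that is optimal at $x_K$:

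$$
E_i\le4\sqrt\Omega\,r_{i,K}+p_i^{*\top}U_iE .
$$

Induction over the layers now gives

$$
E\le4\sqrt\Omega\,L\varphi\quad\text{for every superharmonic }\varphi\text{ with }\varphi_i\ge r_{i,K}\text{ for all }i. \tag{10}
$$

This holds for any horizon and any sequence of points $v_k$.

**A superharmonic majorant.** Let $t_1,\dots,t_K\ge0$ have Euclidean norm $r>0$, and take $\xi_k$ as in Section 3.3. If $2^Jt_k\ge r$, the least $j\ge1$ with $2^jt_k\ge r$ satisfies $2^jt_k\le2r$. Hence $\Pr(\xi_kt_k\ge r)\ge t_k^2/(4r^2)$.

The remaining indices contribute at most $K4^{-J}r^2\le r^2/4$ to $\sum_kt_k^2$. By independence,

$$
\mathbb E\max_k\xi_kt_k\ge(1-e^{-3/16})r\ge r/6 .
$$

As in the proof of Theorem 4, it follows that $\varphi=6\,\mathbb E_{\xi,\chi}\,n(\sum_k\chi_k\xi_kh_k)$ is superharmonic and satisfies $\varphi_i\ge r_{i,K}$. It also satisfies

$$
c^\top\varphi\le12\sqrt J\,G\Big(\sum_k\|h_k\|^2\Big)^{1/2}.
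$$

By (10), condition (3) holds deterministically with $B=48L\sqrt{\Omega J}$. Proposition 6 completes the proof. ∎

### C.4 Localization

*Proof of Theorem 9.* Write $z_i=\max\{a_i^0,a_i^1\}$ and $\Delta_i=a_i^1-a_i^0$. Identify a gate with its weight $p\in[0,1]$ on branch $1$. Take $D_i(p)=(p-\frac12)^2/2$ and $\Omega=1$.

Choose $K=O(LX\sqrt{\ln(2+LX)})$ with $K\ge32BX$, where $B=48L\sqrt J$. Put

$$
\tau=\frac1{120L^2(1+\ln K)} .
$$

One *stage* starts at $x_0\in\mathcal X$. It runs Algorithm 1 with the gate rule on $(1-\tau)x_0+\tau\mathcal X$, using diameter bound $\tau R$ and tolerance $\tau\varepsilon$.

**Restricting the circuit.** Call a unit *frozen* if its gate selects the same branch in all $K$ iterations, and that branch attains the maximum at each of $x_0,y_1,\dots,y_K,x_K$. Let $f^\circ$ be the circuit in which every frozen unit is restricted to its branch.

Then $f^\circ\le f$, and all unit values agree at the listed points. The stage is also a valid run on $f^\circ$. Let $n$ and $P_i$ now denote the widths and slope sets of $f^\circ$, and put

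$$
G^\circ=\tfrac12\max_{\|h\|=1}c^\top n(h).
$$

The proof of Theorem 8 gives (3) with $G^\circ$ in place of $G$. We show that $G^\circ\le2G_{\rm loc}$.

**Unfrozen units are near a tie.** Put $\rho=\sum_{l=1}^Kn(v_l-x_0)/l$. This vector is superharmonic for $f^\circ$, and

$$
c^\top\rho\le2G^\circ\tau R(1+\ln K).
$$

Fix $k$. Let $u_l=v_l$ for $l<k$ and $u_k=v_{k-1}$, so that $y_k=\sum_{l\le k}lu_l/T_k$. Using $l/T_k\le2/(k+1)$ and $r_{i,k-1}\le\sum_{l<k}l\,n_i(v_l-v_{l-1})$, we obtain

$$
n(y_k-x_0)\le\sum_{l\le k}\frac l{T_k}n(u_l-x_0)\le4\rho,
\qquad r_{i,k-1}\le4T_k\rho_i. \tag{11}
$$

Likewise, $n(x_K-x_0)\le4\rho$.

Let $\tilde E=T_kz(y_k)-\sum_{l\le k}l\hat z_l(u_l)$. The gates of iteration $k$ do not depend on $v_k$. We may therefore apply (10) to the sequence $u_1,\dots,u_k$, whose last increment is zero. This gives $\tilde E\le16LT_k\rho$.

For the opposite bound, fix $g\in P_i$. Then

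$$
\hat z_{i,l}(u_l)\le z_i(y_k)+g^\top(u_l-y_k)+n_i(u_l-y_k).
$$

Summing with weights $l$ and using (11) gives $\tilde E\ge-8T_k\rho$.

Suppose that $i$ is not frozen. Both rows $U_i^0,U_i^1$ are nonnegative and satisfy $U_i^b\rho\le\rho_i$. The gate in (5) maximizes $pY-r_{i,k-1}(p-\frac12)^2/2$, where

$$
Y=T_k\Delta_i(y_k)-(U_i^1-U_i^0)\tilde E .
$$

Both branches have slopes in $P_i$. Hence $|\Delta_i(x)-\Delta_i(x_0)|\le n_i(x-x_0)\le4\rho_i$ at every listed point, and

$$
|Y/T_k-\Delta_i(x_0)|\le(16L+12)\rho_i .
$$

If $|\Delta_i(x_0)|>(16L+14)\rho_i$, then $Y$ has the sign of $\Delta_i(x_0)$ and $|Y|>r_{i,k-1}/2$, for every $k$. The gate then always selects one branch, which is maximal at all listed points. This contradicts the assumption on $i$. So every unfrozen unit satisfies $|\Delta_i(x_0)|\le30L\rho_i$.

**Bounding the slopes.** Let $\Psi=c^\top\hat z$ be any gated function of $f^\circ$. At $x_0$, an unfrozen gate loses at most $|\Delta_i(x_0)|$, and a frozen gate loses nothing. Induction gives $z(x_0)-\hat z(x_0)\le30L^2\rho$. Thus

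$$
f(x_0)-\Psi(x_0)\le30L^2c^\top\rho\le G^\circ R/2 .
$$

Evaluate $\Psi\le f$ at distance $R$ from $x_0$ in the direction $\nabla\Psi$. This gives $\|\nabla\Psi\|\le G_{\rm loc}+G^\circ/2$.

For each $h$, some gated function satisfies $\nabla\Psi^\top h=c^\top z^\infty(h)$ in the circuit $f^\circ$. Hence $G^\circ\le G_{\rm loc}+G^\circ/2$, which is the claim.

**Combining the stages.** By Proposition 6, each stage has gap at most $\tau\varepsilon/4$. Its minorant $\ell$ is valid on all of $\mathcal X$, so

$$
f(x_K)\le(1-\tau)f(x_0)+\tau\min_{\mathcal X}\ell+\tau\varepsilon/4 .
$$

Start each stage at the previous output. Let $\underline f$ be the best lower bound supplied by these minorants and by a supporting affine function at the initial point. The initial value exceeds $\underline f$ by at most $G_{\rm loc}R$. After $j$ stages, the output satisfies

$$
f(x)-\underline f\le(1-\tau)^jG_{\rm loc}R+\varepsilon/4 .
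$$

Taking $j=\lceil\tau^{-1}\ln(2X)\rceil$ gives an $\varepsilon$-certificate in $O(jK)$ passes. ∎

## D Proofs for the Lower Bounds

In both proofs we fix the algorithm's random seed. The probability estimates are uniform over deterministic algorithms.

### D.1 Local queries

*Proof of Theorem 10.* Let $u_1,\dots,u_K$ be uniformly random orthonormal vectors, and put $\gamma=1/(4K^{3/2})$. Define $g_i(x)=u_i^\top x-i\gamma$ for $i\le K$, and $g_{K+1}=-2$. The recursion

$$
z_0=0,\qquad z_i=\max\{0,\ z_{i-1}+g_i-g_{i+1}\}
$$

gives $F:=z_K-2=\max_ig_i$. Let $\mathcal X$ be the unit ball. The constant piece is inactive near $\mathcal X$, and $\min_{\mathcal X}F\le-1/\sqrt K$.

Consider a modified run in which query $x_t$ is answered using $\max_{i\le t}g_i$. Treat the output as $x_K$. Then $x_t$ depends only on $u_1,\dots,u_{t-1}$. Hence $\mathbb E(u_i^\top x_t)^2\le1/(d-K)$ for $i\ge t$.

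For large $d$, with probability at least $3/4$, we have $|u_i^\top x_t|<\gamma/2$ for all $t\le i\le K$. On this event, $g_i(x_t)<g_t(x_t)$ for $i>t$. The modified answers are then the true answers. The output satisfies

$$
F(x_K)>-(K+\tfrac12)\gamma\ge-\frac3{8\sqrt K},
$$

so its error exceeds $1/(2\sqrt K)=GR/(4\sqrt K)$. ∎

### D.2 Matrix–vector products

*Proof of Theorem 11.* Let $b$ be a fixed unit vector. Let $A$ be symmetric with independent centered Gaussian entries on and above the diagonal, of variance $2/d$ on the diagonal and $1/d$ off it. Let $\mathcal X$ be the ball of radius $2\sqrt K$. We fix $K$ and let $d\to\infty$, and $o(1)$ denotes convergence to zero in probability. We have $\|A\|\le3$ with probability tending to one.

Append a query at the output. We may then assume that the queries $v_1,\dots,v_K$ are orthonormal and that the output lies in their span. Let $Q_t$ project onto the orthogonal complement of $v_1,\dots,v_t$.

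By orthogonal invariance and induction, the block $Q_{t-1}AQ_{t-1}$ keeps its Gaussian law given the first $t-1$ answers. So $g_t=Q_{t-1}Av_t$ is conditionally centered Gaussian with covariance $(Q_{t-1}+v_tv_t^\top)/d$. In particular, $\|g_t\|=1+o(1)$. Also, $g_t^\top u=o(1)$ for any vector $u$ that is bounded in probability and determined by the earlier answers.

**The residual of the algorithm.** Put $y_0=b$ and define

$$
\kappa_t=Q_tA(I-Q_t)y_t,\qquad c_t=v_t^\top\kappa_{t-1},\qquad y_t=y_{t-1}-c_tg_t .
$$

Then $y_{t-1}^\top Av_t=c_t+o(1)$ and $g_t^\top Av_t=1+o(1)$, so $y_t^\top Av_t=o(1)$. Later corrections change this quantity by $o(1)$. Hence $y_K^\top Av_t=o(1)$ for every $t$. Similarly, $y_K^\top b=1+o(1)$.

With $\alpha_t=v_t^\top y_{t-1}$, the definitions give

$$
Q_ty_t=Q_ty_{t-1}-c_tg_t+o(1),\qquad
\kappa_t=Q_t\kappa_{t-1}+\alpha_tg_t+o(1).
$$

At step $t$, the quantity $\|Q_ty_t\|^2$ therefore changes by $c_t^2-\alpha_t^2+o(1)$. The quantity $\|\kappa_t\|^2$ changes by $\alpha_t^2-c_t^2+o(1)$. Their sum stays $1+o(1)$, so $c_t^2\le1+o(1)$.

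Since $c_1=0$, we obtain $\|y_K\|^2=1+\sum_tc_t^2+o(1)\le K+o(1)$. The output $x$ thus satisfies

$$
\|Ax-b\|\ge\frac{|y_K^\top(Ax-b)|}{\|y_K\|}\ge\frac1{\sqrt K}-o(1).
$$

**The optimal residual.** Apply the same Gaussian facts to the sequence $v_1=b$, $v_{t+1}=Q_tg_t/\|Q_tg_t\|$, for $8K$ steps. They give $Av_t=v_{t-1}+v_{t+1}+o(1)$, where $v_0=0$. With $M=4K$, put

$$
x^*=\sum_{j=1}^{M-1}(-1)^{j-1}\Big(1-\frac jM\Big)v_{2j}.
$$

Then $x^*\in\mathcal X$. Up to $o(1)$, the vector $Ax^*-b$ has coefficients $\pm1/M$ on $v_1,v_3,\dots,v_{2M-1}$ and no others. Its norm is $1/(2\sqrt K)+o(1)$.

With probability tending to one, the error of the algorithm is therefore at least $1/(3\sqrt K)$. For $G=3$ and $R=4\sqrt K$, this equals $GR/(36K)$. ∎
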